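# A Short Analysis of Multi-Level Stochastic Gradient Methods for Nested Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-level stochastic gradient methods minimize a composition of $T$ expected-value functions by keeping a running estimate of each inner value. Yang, Wang and Fang introduced an accelerated method of this kind, with rates $\mathcal O(n^{-4/(7+T)})$ for smooth objectives and $\mathcal O(n^{-4/(3+T)})$ for strongly convex ones. We give a short proof of these rates for the same algorithm, stepsizes and moment conditions. The proof writes each new tracking error as a convex combination of the previous error and a perturbation. This one identity controls both the fourth moments and the mean square error, with or without extrapolation. It also yields almost sure convergence and the rate of the basic method. The original nonconvex proof uses, without stating it, a bound on the expected objective values. We show that this bound is automatic for convex problems, and that without it the rate can lose a logarithmic factor but no more.

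**Keywords:** Stochastic gradient · Composition optimization · Extrapolation · Sample complexity

## 1 Introduction

The usual analysis of a stochastic gradient method takes a few lines, because the search direction is unbiased. Unbiasedness is lost when an expectation sits inside a nonlinear function, as happens in risk-averse optimization and policy evaluation. We consider the $T$-level problem

$$\min_{x\in\mathcal X}\ F(x)=f^{(1)}\circ\cdots\circ f^{(T)}(x),\qquad f^{(j)}=\mathbb E\big[f^{(j)}_{\omega_j}\big]:\mathbb R^{d_j}\to\mathbb R^{d_{j-1}},\tag{1.1}$$

where $d_0=1$, the set $\mathcal X$ is closed and convex, and a minimizer exists. The functions are accessed through a sample oracle ($\mathcal{SO}$):

- At every query, the $\mathcal{SO}$ draws a fresh path $\omega=(\omega_1,\dots,\omega_T)$, independent of the past. The components of a path may be dependent.
- It returns sample values $f^{(j)}_{\omega_j}$ and sample gradients $\nabla f^{(j)}_{\omega_j}$ at the requested points. For $j=T$, the latter symbol denotes any noisy gradient or subgradient estimate.

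The chain rule requires the inner values $f^{(j+1)}\circ\cdots\circ f^{(T)}(x)$, which have to be estimated. The difficulty is that each estimate tracks a function of another estimate, which is itself moving at random.

Two-timescale methods for $T=2$ go back to [6]. Rates and an extrapolation step were given in [9], and the rates were improved in [10]. Yang, Wang and Fang [11] extended the method to arbitrary $T$. Following [9], they expand each estimate over its whole history and control it through three auxiliary sequences. They then obtain fourth moments by separate expansions for the two kinds of update. We know of no other proof of their $T$-level theorems. Later work [2, 3, 7] obtains rates independent of $T$, but for different algorithms.

In this paper, we reprove the main rate results of [11], its Theorems 3.2 and 3.3. The complete proof consists of Section 2.2, the standard inequalities (3.1)–(3.3), and Section 3.2. One short lemma, our Lemma 2.2, does the work of Lemmas 2.3, 3.1, 3.2, C.1 and C.2 of [11]. It needs no history weights, auxiliary sequences or expansions of fourth powers. Table 1 lists the results.

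| Method | Objective | Guarantee | In [11] | Here |
|---|---|---|---|---|
| Accelerated | Smooth | $\mathcal O(n^{-4/(7+T)})$ | Theorem 3.2 | Theorem 3.2 |
| Accelerated | Strongly convex | $\mathcal O(n^{-4/(3+T)})$ | Theorem 3.3 | Theorem 3.3 |
| Basic | Convex | $\mathcal O(n^{-1/2^T})$ | Theorem 2.2 | Theorem 3.4 |
| Both | Convex or smooth | Convergence w.p.1 | Theorems 2.1, 3.1 | Theorem 3.1 |

*Table 1: Results reproved in this paper. In the first two rows, $T$ becomes $T+1$ if $f^{(T)}$ is not assumed smooth. The first row is subject to the correction below.*

The printed form of [11, Theorem 3.2] needs a correction. Its proof uses $\sup_k\mathbb E[F(x_k)]<\infty$ to pass from (D.4) to (D.5). This hypothesis is stated in the two-level result [10, Theorem 1] but omitted in [11]. We obtain the printed rates under this hypothesis and verify it for convex $F$. Without it we obtain the same rates times $\log n$, and we show by example that the logarithm can occur.

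Several ingredients have earlier sources. The one-step cancellation of first-order terms under extrapolation appears in the analysis by Cutkosky and Mehta [5] of implicit gradient transport [1]. They treat one level with normalized steps, so the tracked point moves by a deterministic distance. One-step recursions for other compositional estimators appear in [2, Lemma 2.6] and [3]. The induction over levels and the telescoping in Lemma 2.1 follow [11]. Our simplification is to use the same one-step identity, through the triangle inequality in $L^4$, to bound the random motion that each level passes to the next.

**Paper Organization.** Section 2 describes the algorithms and bounds their gradient bias. Section 3 deduces the convergence theorems. Section 4 gives the example, and Section 5 concludes.

**Notation and Definitions.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. The gradient of a vector function is its transposed Jacobian. The optimal value, the solution set and the Euclidean projection are denoted by $F^*$, $\mathcal X^*$ and $\Pi$. Expectation conditional on everything before iteration $k$ is $\mathbb E_k$. The constant $C$ may change from line to line. Like the constants in $\mathcal O(\cdot)$, it does not depend on $k$ or $n$.

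## 2 Basic and Accelerated Multi-Level Algorithms

### 2.1 The $T$-Level Iteration

Write $y_k^{(T)}=x_k$ and $\beta_{T,k}=\alpha_k$. For $y=(y^{(T)},\dots,y^{(1)})$, let

$$G_\omega(y)=\nabla f^{(T)}_{\omega_T}(y^{(T)})\cdots\nabla f^{(1)}_{\omega_1}(y^{(1)}).$$

The methods of [11] are instances of the following iteration.

> **Algorithm 1.** Start from $x_1\in\mathcal X$ and arbitrary $y_1^{(1)},\dots,y_1^{(T-1)}$. For $k=1,2,\dots$:
>
> 1. Query the $\mathcal{SO}$ for $G_k=G_\omega(y_k)$, and set $x_{k+1}=\Pi_{\mathcal X}(x_k-\alpha_kG_k)$.
> 2. For $j=T-1,\dots,1$, query the $\mathcal{SO}$ at
> $$q=\begin{cases}y^{(j+1)}_{k+1}&\text{if level } j \text{ is basic},\\[2pt] y^{(j+1)}_k+\big(y^{(j+1)}_{k+1}-y^{(j+1)}_k\big)/\beta_{j,k}&\text{if level } j\text{ is accelerated},\end{cases}$$
> and set $y^{(j)}_{k+1}=(1-\beta_{j,k})\,y^{(j)}_k+\beta_{j,k}\,f^{(j+1)}_{\omega_{j+1}}(q)$.

In the basic method, $T$-SCGD, all levels are basic. The accelerated method, $a$-TSCGD, has two variants. In *Variant I* all levels are accelerated. In *Variant II*, which allows a nonsmooth $f^{(T)}$, level $T-1$ is basic and the others are accelerated. We put $s_j=2$ for a basic level and $s_j=4$ for an accelerated one.

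Throughout, the stepsizes are positive and deterministic, they tend to zero, and the ratios $\delta_{j,k}=\beta_{j+1,k}/\beta_{j,k}$ are bounded. (In [11] these ratios tend to zero.) We take $p=2$ for $T$-SCGD and $p=4$ for $a$-TSCGD.

**Assumption 2.1.** There are constants $M$ and $L$ such that the following hold.

(i) For every $j$ and $u$, conditionally on $\omega_1,\dots,\omega_{j-1}$, the noise $f^{(j)}_{\omega_j}(u)-f^{(j)}(u)$ has mean zero, and both this noise and $\nabla f^{(j)}_{\omega_j}(u)$ have $p$-th moment at most $M^p$.

(ii) For $j<T$, the gradients of $f^{(j)}$ and $f^{(j)}_{\omega_j}$ are $L$-Lipschitz. The function $f^{(T)}$ is $M$-Lipschitz, and in Variant I its gradient is $L$-Lipschitz.

(iii) For $x\in\mathcal X$ we have $\mathbb E[G_\omega(\bar y(x))]\in\partial F(x)$, where $\bar y^{(T)}=x$ and $\bar y^{(j)}=f^{(j+1)}(\bar y^{(j+1)})$ are the exact inner values.

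This collects Assumptions 2.1, 3.1 and 3.2 of [11]. Since extrapolation can leave $\mathcal X$, the conditions on $f^{(T)}$ are understood on a convex set containing $\mathcal X$ and the query points. By (i) and (ii), every $f^{(j)}$ is $M$-Lipschitz. Induction on $k$ then shows that every iterate has a finite $p$-th moment. Some results also use the following condition.

**Assumption 2.2.** $\mathcal X=\mathbb R^{d_T}$ and $\nabla F$ is Lipschitz.

### 2.2 Bias of the Search Direction

Define the bias and the tracking errors by

$$B_k=\mathbb E_k\big[G_\omega(y_k)-G_\omega(\bar y(x_k))\big],\qquad e^{(j)}_k=y^{(j)}_k-f^{(j+1)}(y^{(j+1)}_k).$$

Thus $\mathbb E_k[G_k]-B_k\in\partial F(x_k)$. All our rates follow from the next estimate.

**Theorem 2.1** (Decay of the bias)**.** Let Assumption 2.1 hold. Let each $\beta_{j,k}$ be a positive multiple of $k^{-b_j}$, where $0<b_1<\dots<b_T=a\le1$. Suppose that

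$$0<\rho\le b_1\quad\text{and}\quad\rho\le s_j(b_{j+1}-b_j)\quad\text{for all }j<T.\tag{2.1}$$

Then $\mathbb E\|B_k\|^2+\alpha_k=\mathcal O(k^{-\rho})$.

*Proof.* We first bound the bias by the tracking errors.

**Lemma 2.1.** Under Assumption 2.1, $\ \mathbb E_k\|G_k\|^p\le C$ and $\|B_k\|\le C\sum_{j<T}\|e^{(j)}_k\|$.

*Proof.* At fixed points, a product of norms of sample gradients from distinct levels has bounded $p$-th moment: integrate out $\omega_T,\omega_{T-1},\dots$ in turn, using (i). This proves the first claim.

For the second, pass from $G_\omega(y_k)$ to $G_\omega(\bar y(x_k))$ one factor at a time. Factor $j$ changes by at most $L\|y_k^{(j)}-\bar y^{(j)}\|$, and the product of the other norms has bounded mean. It remains to iterate the inequality

$$\|y_k^{(j)}-\bar y^{(j)}\|\le\|e_k^{(j)}\|+M\|y_k^{(j+1)}-\bar y^{(j+1)}\|,$$

which terminates because $y_k^{(T)}=\bar y^{(T)}$. □

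The next lemma is the main step. It holds for all stepsizes allowed in Section 2.1.

**Lemma 2.2.** Under Assumption 2.1, for every $j<T$ and all large $k$,

$$\mathbb E\|e^{(j)}_{k+1}\|^2\le(1-\beta_{j,k})\,\mathbb E\|e^{(j)}_k\|^2+C\beta_{j,k}\big(\beta_{j,k}+\delta_{j,k}^{s_j}\big).\tag{2.2}$$

*Proof.* We prove (2.2) by downward induction on $j$, together with

$$\|y^{(j)}_{k+1}-y^{(j)}_k\|_p=\mathcal O(\beta_{j,k}).\tag{2.3}$$

For $j=T$, (2.3) follows from Lemma 2.1. Assume (2.3) at level $j+1$. Drop the index $j$, take $k$ so large that $\beta=\beta_{j,k}\le1$, and put

$$g=f^{(j+1)},\qquad z=y_k^{(j+1)},\qquad v=\big(y^{(j+1)}_{k+1}-z\big)/\beta.$$

Then $\|v\|_p=\mathcal O(\delta_k)=\mathcal O(1)$, and the query point $q$ is $z+\beta v$ or $z+v$. Write the returned sample as $g(q)+\xi$. The update reads

$$y_{k+1}-y_k=\beta\big(g(q)-g(z)+\xi-e_k\big).\tag{2.4}$$

Subtracting $g(z+\beta v)-g(z)$ gives

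$$e_{k+1}=(1-\beta)e_k+\beta(r+\xi),\qquad r=\big[g(q)-g(z)\big]-\Big[\frac{g(z+\beta v)-g(z)}{\beta}\Big].\tag{2.5}$$

Each bracket has norm at most $M\|v\|$, so $\|r+\xi\|_p\le C$. The triangle inequality in (2.5) gives $\|e_{k+1}\|_p\le\max\{\|e_k\|_p,C\}$. Hence $\|e_k\|_p$ is bounded, and (2.4) proves (2.3).

Given everything that precedes the query, $e_k$ and $r$ are determined and $\xi$ has mean zero. So (2.5) and the convexity of $\|\cdot\|^2$ give

$$\mathbb E\|e_{k+1}\|^2\le(1-\beta)\,\mathbb E\|e_k\|^2+\beta\,\mathbb E\|r\|^2+\beta^2M^2.$$

At a basic level, $\|r\|\le2M\|v\|$ gives $\mathbb E\|r\|^2=\mathcal O(\delta_k^2)$. At an accelerated level, both brackets lie within $\frac L2\|v\|^2$ of $\nabla g(z)^\top v$, so $\mathbb E\|r\|^2\le L^2\,\mathbb E\|v\|^4=\mathcal O(\delta_k^4)$. This proves (2.2). □

We solve the recursion with a form of Chung's lemma [4].

**Lemma 2.3.** Let $\gamma,\rho>0$, and let $u_k\ge0$ satisfy $u_{k+1}\le(1-\gamma k^{-b})u_k+Ck^{-b-\rho}$ for large $k$. If $0<b<1$, or if $b=1$ and $\gamma>\rho$, then $u_k=\mathcal O(k^{-\rho})$.

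*Proof.* For some $\varepsilon>0$ and all large $k$, we have $\rho/k+\varepsilon k^{-b}\le\gamma k^{-b}\le1$. For such $k$ and any $K\ge C/\varepsilon$, the bound $u_k\le Kk^{-\rho}$ implies $u_{k+1}\le Kk^{-\rho}(1-\rho/k)\le K(k+1)^{-\rho}$. Choose $K$ large enough to start the induction. □

By (2.1), $\beta_{j,k}+\delta_{j,k}^{s_j}=\mathcal O(k^{-\rho})$. Lemmas 2.2 and 2.3 therefore give $\mathbb E\|e_k^{(j)}\|^2=\mathcal O(k^{-\rho})$. Theorem 2.1 follows from Lemma 2.1 and $\rho\le a$. □

## 3 Convergence of the Multi-Level Algorithms

Algorithm 1 can now be treated as an ordinary stochastic gradient method with bias $B_k$. We recall the standard inequalities for such a method. Put

$$\Delta_k=\mathbb E[F(x_k)]-F^*,\qquad D_k=\mathbb E\|x_k-\Pi_{\mathcal X^*}(x_k)\|^2.$$

Let $F$ be convex, and let $x^*\in\mathcal X^*$ be determined before iteration $k$. Since projection is nonexpansive, expanding $\|x_k-\alpha_kG_k-x^*\|^2$ gives

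$$\mathbb E_k\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_k\big(F(x_k)-F^*\big)+2\alpha_k\|B_k\|\,\|x_k-x^*\|+C\alpha_k^2.\tag{3.1}$$

Taking $x^*=\Pi_{\mathcal X^*}(x_k)$ and using the Cauchy–Schwarz inequality, we get

$$D_{k+1}\le D_k-2\alpha_k\Delta_k+2\alpha_k\|B_k\|_2\sqrt{D_k}+C\alpha_k^2.\tag{3.2}$$

Under Assumption 2.2, with or without convexity, $F(x_{k+1})\le F(x_k)-\alpha_k\langle\nabla F(x_k),G_k\rangle+C\alpha_k^2\|G_k\|^2$. Since $2\langle u,u+B\rangle\ge\|u\|^2-\|B\|^2$, it follows that

$$\Delta_{k+1}\le\Delta_k-\frac{\alpha_k}2\,\mathbb E\|\nabla F(x_k)\|^2+C\alpha_k\big(\mathbb E\|B_k\|^2+\alpha_k\big).\tag{3.3}$$

### 3.1 Almost Sure Convergence

The following theorem covers both methods. It is not used for the rates.

**Theorem 3.1** (Almost sure convergence)**.** Let Assumption 2.1 hold. Suppose that $\sum_k\alpha_k=\infty$, that $\sum_k\alpha_k^2<\infty$, and that

$$\sum_k\Big(\beta_{j,k}^2+\frac{\alpha_k^2}{\beta_{j,k}}+\beta_{j,k}\delta_{j,k}^{s_j}\Big)<\infty\quad\text{for all }j<T.$$

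(a) If $F$ is convex, then w.p.1 the sequence $x_k$ has a limit in $\mathcal X^*$.

(b) If Assumption 2.2 holds and the sample gradients are uniformly bounded, then $\nabla F(x_k)\to0$ w.p.1. In particular, every limit point is stationary.

*Proof Outline.* Summing (2.2) shows that $\sum_k\alpha_k\mathbb E[\|B_k\|+\|B_k\|^2]$ is finite. The single-level arguments then apply to (3.1) and (3.3). Appendix A gives the details. □

### 3.2 Convergence Rate Results for $a$-TSCGD

Let $m=T+3$ in Variant I and $m=T+4$ in Variant II. The stepsizes of [11] are $\beta_{j,k}=2k^{-b_j}$ at accelerated levels and $\beta_{j,k}=k^{-b_j}$ at the basic level, with

$$b_j=\frac{(j+3)\,a}{m},\qquad j<T.\tag{3.4}$$

The gap $b_{j+1}-b_j$ equals $a/m$ at an accelerated level and $2a/m$ at the basic level. Hence (2.1) holds with $\rho=4a/m$.

**Theorem 3.2** (Convergence rate of $a$-TSCGD)**.** Let Assumptions 2.1 and 2.2 hold. Take $\alpha_k=k^{-a}$ with $a=m/(m+4)$, and use (3.4). Thus $\rho=4/(7+T)$ in Variant I and $\rho=4/(8+T)$ in Variant II.

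(a) If $\sup_k\mathbb E[F(x_k)]<\infty$, then

$$\frac1n\sum_{k=1}^n\mathbb E\|\nabla F(x_k)\|^2=\mathcal O(n^{-\rho}).$$

(b) Without this hypothesis, the average is $\mathcal O(n^{-\rho}\log n)$.

(c) If $F$ is convex, the hypothesis of (a) holds.

*Proof.* Since $a+\rho=1$, Theorem 2.1 and (3.3) give

$$\Delta_{k+1}\le\Delta_k-\tfrac12k^{-a}\,\mathbb E\|\nabla F(x_k)\|^2+C/k.\tag{3.5}$$

Multiply by $2k^a$ and sum by parts to obtain

$$\sum_{k=1}^n\mathbb E\|\nabla F(x_k)\|^2\le2\sum_{k=1}^n\big(k^a-(k-1)^a\big)\Delta_k+Cn^a\le Cn^a\Big(1+\max_{k\le n}\Delta_k\Big).$$

This proves (a). It also proves (b), because (3.5) gives $\Delta_n=\mathcal O(\log n)$.

For (c), let $\bar D_n=\max_{k\le n}D_k$. Summing (3.2) gives $\bar D_n\le Cn^{\rho/2}\bar D_n^{1/2}+C(1+\log n)$, so $D_k=\mathcal O(k^\rho)$. By convexity and the Cauchy–Schwarz inequality, $\Delta_k^2\le D_k\,\mathbb E\|\nabla F(x_k)\|^2$. Hence (3.5) yields $\Delta_{k+1}\le\Delta_k+(C-c\Delta_k^2)/k$ for some $c>0$. Thus $\Delta_k$ increases only when it is below $\sqrt{C/c}$, and then by at most $C$. So it is bounded. □

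Next, call a convex function $F$ *optimally strongly convex* with parameter $\lambda>0$ if $F(x)-F^*\ge\lambda\|x-\Pi_{\mathcal X^*}(x)\|^2$ on $\mathcal X$. The proof in [11, Appendix E] likewise uses both convexity and this growth condition.

**Theorem 3.3** (Convergence rate for strongly convex problems)**.** Let Assumption 2.1 hold, and let $F$ be optimally strongly convex with parameter $\lambda$. Take $\alpha_k=k^{-a}/\lambda$, with the other stepsizes and $\rho$ as in Theorem 2.1. Then

$$\mathbb E\|x_n-\Pi_{\mathcal X^*}(x_n)\|^2=\mathcal O(n^{-\rho}).$$

In particular, $a=1$ and (3.4) give $\mathcal O(n^{-4/(3+T)})$ in Variant I and $\mathcal O(n^{-4/(4+T)})$ in Variant II.

*Proof.* In (3.2), use $\Delta_k\ge\lambda D_k$ and $2\|B_k\|_2\sqrt{D_k}\le\frac\lambda2D_k+\frac2\lambda\mathbb E\|B_k\|^2$. By Theorem 2.1,

$$D_{k+1}\le\big(1-\tfrac32k^{-a}\big)D_k+Ck^{-a-\rho}.$$

Lemma 2.3 applies because $\rho\le1<3/2$. □

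The largest $\rho$ allowed by (2.1) gives the bound for general exponents in [11, Theorem 3.3]. The smoothness of $F$ assumed there is not needed.

### 3.3 Convergence Rate of $T$-SCGD

The same estimates give the rate of the basic method.

**Theorem 3.4** (Convergence rate of $T$-SCGD)**.** Let Assumption 2.1 hold, with $F$ convex and $\mathcal X$ bounded. Take $\beta_{j,k}=k^{-(1-2^{-j})}$ for $j=1,\dots,T$. Then the average $\widehat x_n$ of the last $\lceil n/2\rceil$ of the iterates $x_1,\dots,x_n$ satisfies $\mathbb E[F(\widehat x_n)]-F^*=\mathcal O(n^{-1/2^T})$.

*Proof.* Here $a=1-2^{-T}$. If $T=1$ then $B_k=0$, and otherwise (2.1) holds with $\rho=2^{1-T}$. In both cases $\|B_k\|_2+\alpha_k=\mathcal O(k^{a-1})$. Since $D_k$ is bounded, (3.2) gives $2\Delta_k\le k^a(D_k-D_{k+1})+Ck^{a-1}$. Summation by parts gives $\sum_{k\le n}\Delta_k=\mathcal O(n^a)$, and Jensen's inequality completes the proof. □

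## 4 An Example Attaining the Logarithmic Factor

We now show that the hypothesis in Theorem 3.2(a) cannot be dropped in either variant. No earlier proof depends on this section.

**Theorem 4.1** (The logarithm is necessary)**.** Consider Variant I with $T\ge2$, or Variant II with $T\ge3$, with the stepsizes of Theorem 3.2. There exist a problem on $\mathcal X=\mathbb R$ satisfying Assumptions 2.1 and 2.2, a starting point, and $c_0>0$ such that, for infinitely many $n$,

$$\frac1n\sum_{k=1}^n\mathbb E|F'(x_k)|^2\ge c_0\,n^{-\rho}\log n.$$

*Proof Outline.* One component function is the helix $z\mapsto(z,e^{iz})$. Averaging pulls the estimate of $e^{iz}$ inside the unit circle by an amount of order $k^{-\rho/2}$, and the outer function turns this error into a drift to the right. The iterates climb a gentle slope until $F$ is of order $\log n$. They then spend a constant fraction of the first $n$ iterations on a descent whose slope is of order $n^{-\rho/2}\sqrt{\log n}$. Appendix B gives the full proof. □

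## 5 Conclusion

The convergence theory of the basic and accelerated methods of [11] follows from the identity (2.5) and standard inequalities for biased stochastic gradients. The nonconvex rate holds as originally stated when the expected objective values are bounded, and the logarithmic loss in the general case is sharp. Our example does not cover Variant II with $T=2$, where a better bound may be possible.

## References

[1] S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

[2] K. Balasubramanian, S. Ghadimi and A. Nguyen. Stochastic multi-level composition optimization algorithms with level-independent convergence rates. arXiv:2008.10526.

[3] T. Chen, Y. Sun and W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. arXiv:2008.10847.

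[4] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

[5] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020. arXiv:2002.03305.

[6] Y. Ermoliev. *Methods of Stochastic Programming*. Nauka, Moscow, 1976.

[7] W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang and Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572.

[8] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[9] M. Wang, E. X. Fang and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.

[10] M. Wang, J. Liu and E. X. Fang. Accelerating stochastic composition optimization. arXiv:1607.07329.

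[11] S. Yang, M. Wang and E. X. Fang. Multi-level stochastic gradient methods for nested composition optimization. arXiv:1801.03600. All statement numbers and comments refer to the January 2018 version.

## Appendix A Proof of Theorem 3.1

Summing (2.2) gives $\sum_k\beta_{j,k}\mathbb E\|e_k^{(j)}\|^2<\infty$. We have $\alpha_k=\mathcal O(\beta_{j,k})$ and $2\alpha_k\|e\|\le\alpha_k^2/\beta_{j,k}+\beta_{j,k}\|e\|^2$. Lemma 2.1 therefore yields

$$\sum_k\alpha_k\,\mathbb E\big[\|B_k\|+\|B_k\|^2\big]<\infty.\tag{A.1}$$

(a) We use the Robbins–Siegmund theorem [8]: if nonnegative adapted sequences satisfy $\mathbb E_k[U_{k+1}]\le(1+\eta_k)U_k-\zeta_k+\nu_k$ and $\sum_k(\eta_k+\nu_k)<\infty$ w.p.1, then w.p.1 $U_k$ converges and $\sum_k\zeta_k<\infty$.

Fix $x^*\in\mathcal X^*$. By (3.1), (A.1) and $2t\le1+t^2$, the theorem applies with

$$U_k=\|x_k-x^*\|^2,\quad\eta_k=\alpha_k\|B_k\|,\quad\nu_k=\eta_k+C\alpha_k^2,\quad\zeta_k=2\alpha_k\big(F(x_k)-F^*\big).$$

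So w.p.1, $\liminf_kF(x_k)=F^*$ and $\|x_k-x^*\|$ converges for every $x^*$ in a countable dense subset of $\mathcal X^*$. By the triangle inequality it then converges for every $x^*\in\mathcal X^*$. The sequence $x_k$ is bounded and $F$ is continuous, so some limit point $\bar x$ lies in $\mathcal X^*$. The convergent sequence $\|x_k-\bar x\|$ must tend to zero.

(b) Let $t_k=\|\nabla F(x_k)\|$. By (3.3) and (A.1), $\sum_k\alpha_kt_k^2<\infty$ w.p.1. Since the sample gradients are bounded, $|t_{k+1}-t_k|\le C\alpha_k$. Hence $|t_{k+1}^3-t_k^3|\le C(\alpha_kt_k^2+\alpha_k^3)$, which is summable. Thus $t_k$ converges, and its limit is zero because $\sum_k\alpha_k=\infty$. □

## Appendix B Proof of Theorem 4.1

Put $\sigma=\rho/2$, so that $\alpha_k=k^{2\sigma-1}$.

### B.1 The Component Functions

Let $H:\mathbb R\to\mathbb R$ attain its minimum and have a Lipschitz derivative with $|H'|\le1/2$. We choose $H$ in Section B.3. Identify $\mathbb C$ with $\mathbb R^2$, and put

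$$h(z)=(z,e^{iz}),\qquad\phi(u,w)=H(u)-\chi(w)\operatorname{Im}(e^{-iu}w),$$

where $\chi$ is smooth, compactly supported and equal to $1$ on a large disc. Let $\epsilon$ be a uniform random sign.

- *Variant I.* Take $f^{(T)}(x)=(h(x),0)$ and $f^{(1)}(u,w,t)=\phi(u,w)+t$. The oracle is exact, except that it reports $\epsilon$ as the derivative of the last coordinate of $f^{(T)}$. Write $z_k=x_k$ and $\beta_k=\beta_{T-1,k}$.
- *Variant II.* Take $f^{(T)}_\epsilon(x)=x+\epsilon$, $f^{(T-1)}=h$ and $f^{(1)}=\phi$, with no other noise. Write $z_k=y_k^{(T-1)}$ and $\beta_k=\beta_{T-2,k}$.

All remaining component functions are identity maps. Then $F=H$, and Assumptions 2.1 and 2.2 hold. Start with zero tracking errors, and let $\epsilon_k$ be the sign used in iteration $k$.

By (2.5), accelerated levels track noiseless linear coordinates exactly. So $\nabla\phi$ is evaluated at $(z_k,w_k)$, where $w_k$ is the running estimate of $e^{iz_k}$. Since $|w_{k+1}|\le|1-\beta_k||w_k|+\beta_k$, the sequence $w_k$ has a bound depending only on $T$. Choose the disc larger than this bound, and put

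$$Q_k=1-e^{-iz_k}w_k,\qquad P_k=\operatorname{Re}Q_k.$$

The chain rule gives $G_k=H'(z_k)-P_k+\epsilon_k$ in Variant I and $G_k=H'(z_k)-P_k$ in Variant II. In particular $G_k$ is bounded, and

$$z_n=x_1+\sum_{k<n}\alpha_k\big(P_k-H'(z_k)\big)+N_n,\tag{B.1}$$

where $N_n=-\sum_{k<n}\alpha_k\epsilon_k$ in Variant I and $N_n=z_n-x_n$ in Variant II.

### B.2 The Drift

**Lemma B.1.** There are constants $c\in(0,1]$, $C$, $k_0$ and an event $A$ of probability at least $1/2$, none depending on $H$ or $x_1$, such that on $A$,

$$|N_k|\le C\ \text{ and }\ |P_k|\le Ck^{-\sigma}\ \text{ for all }k,\qquad P_k\ge2ck^{-\sigma}\ \text{ for }k\ge k_0.$$

*Proof.* All estimates below are uniform in $H$ and $x_1$. Let $v_k=(z_{k+1}-z_k)/\beta_k$.

In Variant I, $v_k=-\frac12k^{-\sigma/2}G_k$. Since $T\ge2$, we have $\sum_k\alpha_k^2<\infty$. By Kolmogorov's maximal inequality, $A=\{\sup_k|N_k|\le C\}$ has probability at least $1/2$ for large $C$.

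In Variant II, put $\gamma_k=\beta_{T-1,k}$. Then

$$v_k=\tfrac12k^{-\sigma/2}(\epsilon_k-N_k-\alpha_kG_k),\qquad N_{k+1}=(1-\gamma_k)(N_k+\alpha_kG_k)+\gamma_k\epsilon_k.$$

Define $t_1=0$ and $t_{k+1}=(1-\gamma_k)t_k+\gamma_k\epsilon_k$, so that $|t_k|\le1$. Lemma 2.3 gives $|N_k-t_k|=\mathcal O(k^{-\sigma})$ and $\mathbb E[t_k^2]=\mathcal O(\gamma_k)$. As $t_k$ is a weighted sum of independent signs, Hoeffding's inequality gives $\sum_k\mathbb P(|t_k|>1/2)<\infty$. Take $A=\{|t_k|\le1/2\text{ for all }k\ge k_1\}$ with $k_1$ large.

In both variants, $N_k$ is bounded on $A$ and $v_k^2=\mathcal O(k^{-\sigma})$. For $g(z)=e^{iz}$, the remainder in (2.5) is $r=-e^{iz}\big[(1-\beta)v^2/2+\mathcal O(|v|^3)\big]$. Multiplying (2.5) by $-e^{-iz_k}$ therefore gives

$$e^{i\beta_kv_k}Q_{k+1}=(1-\beta_k)Q_k+\beta_k\big(v_k^2/2+o(k^{-\sigma})\big).\tag{B.2}$$

Taking moduli and applying Lemma 2.3, we get $|Q_k|=\mathcal O(k^{-\sigma})$.

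The formulas for $v_k$ now show that $v_k^2\ge k^{-\sigma}/64$ on $A$ for large $k$. Moreover, $(e^{i\beta_kv_k}-1)Q_{k+1}=\beta_k\,o(k^{-\sigma})$. Taking real parts in (B.2), we obtain for large $k$

$$P_{k+1}\ge(1-\beta_k)P_k+\beta_kk^{-\sigma}/200.$$

Thus $u_k=\max\{k^{-\sigma}/200-P_k,0\}$ satisfies $u_{k+1}\le(1-\beta_k)u_k$, and Lemma 2.3 gives $u_k=\mathcal O(1/k)$. The claim follows with $c=1/800$. □

### B.3 The Objective and the Lower Bound

Let $S$ run through $S_1,S_2,\dots$, where $S_1$ is large and $S_{l+1}=S_l^4$. Write $\mu=\frac c2\sqrt{\log S}$. Set $H=0$ on $(-\infty,1]$, and define the continuous function $H'$ as follows:

- $H'=-\mu/S$ on each interval $[S,\mu S]$;
- $H'(x)=c^2/x$ at all $x\ge2$ whose distance from these intervals is at least $1$;
- $H'$ is linear on the remaining unit intervals.

Then $H'$ is Lipschitz, $|H'|\le1/2$, and $H'(x)\le c^2/x$ for $x>0$. The function $H$ gains at least $\frac{c^2}2\log S-1$ on $[\sqrt S,S-1]$. It loses at most $\mu^2+1=\frac{c^2}4\log S+1$ on $[S-1,\mu S+1]$. So $H\ge0$, and its minimum is attained.

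From now on we work on $A$. By Lemma B.1, there is a constant $K$ such that

$$\sum_{k<n}\alpha_k(P_k-ck^{-\sigma})+N_n\ge cn^\sigma-K\qquad\text{for all }n\ge1.$$

Take $x_1=K$. If $z_k\ge ck^\sigma$ for all $k<n$, then $H'(z_k)\le ck^{-\sigma}$ for these $k$, and (B.1) gives $z_n\ge cn^\sigma$. By induction, this bound holds for every $n$.

Fix a large $S$ in the sequence, and let $\tau$ be the first $k$ with $z_k\ge2S$. Then $\tau\le\lceil(2S/c)^{1/\sigma}\rceil$ and $z_\tau=2S+\mathcal O(1)$. Put $\ell=\lfloor(\sigma S^2)^{1/(2\sigma)}\rfloor$. As long as the iterates stay in $[S,\mu S]$, (B.1) shows that their displacement from $z_\tau$ within $\ell$ steps is at least $-C$ and at most

$$\frac\mu S\sum_{k\le\ell}k^{2\sigma-1}+C\sum_{k\le\ell}k^{\sigma-1}+C\le\frac{\mu S}2+\mathcal O(S).$$

Since $\mu\to\infty$ with $S$, induction gives $z_k\in[\frac32S,\frac34\mu S]$ for $\tau\le k\le\tau+\ell$. Because $|x_k-z_k|\le C$, we have $|F'(x_k)|=\mu/S$ for all these $k$.

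Finally, let $n=\lceil(2S/c)^{1/\sigma}\rceil+\ell$. Both $n$ and $\ell$ are of exact order $S^{1/\sigma}$. Hence

$$\frac1n\sum_{k=1}^n\mathbb E|F'(x_k)|^2\ge\mathbb P(A)\,\frac\ell n\,\frac{\mu^2}{S^2}\ge c_0\,n^{-\rho}\log n,$$

with $c_0>0$ independent of $S$. □
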